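\documentclass[12pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=1in]{geometry}
\newcommand{\p}{\mathbb{P}}
\newcommand{\q}{\mathbb{Q}}
\newcommand{\e}{\mathbb{E}}
\newcommand{\bs}{\boldsymbol{\sigma}}
\newcommand{\supp}{\operatorname{supp}}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{defn}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\begin{document}
\title{Unshuffling Graphs in Law\\ below the Matchability Threshold}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Graph matching restores the information that label shuffling removes from two correlated graphs, provided the edge correlation $\rho$ is large enough for the true correspondence to be found. We ask how far this extends to smaller correlations and to efficient algorithms. Consider dense correlated stochastic blockmodels with $n\rho^2=c\log n$. For $c<2$, we give a polynomial-time algorithm that aligns all but $o(n)$ vertices so that the aligned pair is within $o(1)$ in total variation of the pair before shuffling. For $2<c<4$ such alignments still exist, but every algorithm that produces them must change a constant fraction of its labels when the edges at one random vertex are redrawn. This excludes online algorithms and polynomials of degree $o(n)$, and it makes the constant $2$ sharp for a class of algorithms that includes ours. For edge-dependent correlations, we show that the threshold for sequential algorithms is given by a weighted degeneracy. Our algorithm succeeds equally well on independent graphs, so the correlation it restores is no evidence of a true correspondence.
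\end{abstract}

\section{Introduction}

Most methods for the joint analysis of two networks compare them vertex by vertex. When the labels have been lost, the usual remedy is to match the graphs first and then proceed as though the matching were correct. Lyzinski \cite{L} gave this practice an information-theoretic basis. For two stochastic blockmodel graphs with edge correlation $\rho$, he located the transition for exact matching at $\rho=\Theta(\sqrt{\log n/n})$. He then proved that for $\rho=\omega(\sqrt{\log n/n})$ an optimal matching restores all but $o(1)$ of the mutual information \cite[Theorem 14]{L}. He also suggested that an incorrect matching might restore much of the information below the transition, and noted that such a result would speak to algorithms that can actually be run.

How much can an incorrect matching restore? The most one could ask is that the matched pair have the same distribution as the pair before shuffling. Every statistic, and not only the mutual information, would then behave as it did originally. We call this \emph{unshuffling in law} (Section \ref{S:law}). A draw from the posterior distribution of the shuffle achieves it at every correlation, so the question is which algorithms can do the same.

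Earlier work on the low correlation regime concerns either the true labels or the value of the matching objective. For Gaussian weights, the labels are recoverable above $n\rho^2=4\log n$ and not below \cite{Gan,WXY22}, and below this point the shuffled pair cannot be told from an independent pair \cite{WXY23}. Matching independent graphs creates spurious agreement, which Fishkind et al.\ \cite{Phantom} study empirically. The closest rigorous result is that of Du, Gong and Huang \cite{DGH}. For independent Erd\H os--R\'enyi graphs with $\sqrt{\log n/n}\ll p\le\log^{-4}n$, they show that online algorithms attain a fraction $\sqrt{8/9}$ of the optimal centered overlap and no more. In our normalization this corresponds to $n\rho^2=\frac{32}{9}\log n$. We know of no earlier efficient algorithm that controls the distribution of the matched pair at this scale.

We show that unshuffling in law has its own threshold, at $n\rho^2=2\log n$, whatever the block probabilities. Below it there is a polynomial-time algorithm (Theorem \ref{thm:alg} and Corollary \ref{cor:info}). Between $2\log n$ and $4\log n$, no algorithm with even a very weak form of stability succeeds, regardless of its running time (Theorem \ref{thm:chaos}). For algorithms that match one vertex at a time, we determine the threshold for edge-dependent correlations as well (Theorem \ref{thm:seq}).

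\medskip
\noindent\textbf{Note:} Logarithms are natural, and $r:=\sqrt{\log n/n}$. All statements are for large $n$. An event is \emph{overwhelming} if its complement has probability $n^{-\omega(1)}$. Running times count operations on real numbers.

\section{Background and Definitions}

\subsection{Correlated blockmodels and their shuffles}

Fix $K$ and a symmetric matrix $\Lambda\in(0,1)^{K\times K}$. A map $b:V=[n]\to[K]$ divides the vertices into blocks $V_k$ of sizes $n_k=\Theta(n)$. In the stochastic blockmodel (SBM), each pair $\{i,j\}$ is independently an edge with probability $\Lambda_{b(i)b(j)}$. For an adjacency matrix $X$, we write $\bar X_e$ for its entry at the pair $e$, standardized to have mean $0$ and variance $1$ under the SBM. These standardized entries are uniformly bounded.

\begin{defn}
A \emph{profile} is a family $R=(\rho_e)$ indexed by pairs of vertices, with $|\rho_e|\le\Gamma r$ for a fixed constant $\Gamma$. We write $(A,C)\sim\p_R$ if $A$ and $C$ are marginally SBM, the pairs $(A_e,C_e)$ are independent, and $A_e,C_e$ have correlation $\rho_e$. Equivalently,
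\[
\frac{d\p_R}{d\p_0}=\prod_e(1+\rho_e\bar A_e\bar C_e),
\]
where $\p_0$ is the law of two independent SBM graphs. For $S\subset V$, $\p_R^S$ denotes the joint law of $A$ and the induced subgraph $C[S]$.
\end{defn}

The constant profile gives the $\rho$-correlated SBM of \cite{L}, which we denote by $\p_\rho$. Let $(G_1,G_2)\sim\p_\rho$, and let $\bs$ be uniform on the group $\Pi^*$ of block-preserving permutations. We observe the adjacency matrices $(A,B)$ of $(G_1,\bs(G_2))$, and write $\q_\rho$ for their law. Shuffles that also hide the blocks are treated in Remark \ref{rem:uniform}.

\subsection{Unshuffling in law}\label{S:law}

Let $S\subset V$ be a deterministic set of size $m$. An \emph{alignment} on $S$ is a block-preserving injection $\phi:S\to V$. It defines the graph $B^\phi_{ij}=B_{\phi(i)\phi(j)}$ on $S$. An \emph{algorithm} is a randomized map from $(A,B)$ to alignments, which may depend on the parameters of the model.

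\begin{defn}
An algorithm \emph{unshuffles in law} if $m=n-o(n)$ and, for $(A,B)\sim\q_\rho$, the total variation distance between the law of $(A,B^\phi)$ and $\p^S_\rho$ tends to $0$.
\end{defn}

If $\phi$ is drawn from the conditional law of $\bs$ given $(A,B)$, then $(A,B^\phi)\sim\p_\rho$ exactly. Unshuffling in law is therefore always possible with unlimited computation.

\subsection{Stable and sequential algorithms}

To \emph{perturb} one of the two input graphs, choose a uniformly random vertex and replace the edge indicators at that vertex by fresh, independent SBM indicators. Let $\phi$ and $\phi'$ be the outputs of an algorithm before and after the perturbation, and let $d(\phi,\phi')$ count the vertices at which they differ. A \emph{coupling} specifies, for each value of the chosen vertex and the two inputs, a joint law of $(\phi,\phi')$ with the correct marginals.

\begin{defn}\label{def:stable}
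An algorithm is \emph{weakly stable} if, for perturbations of at least one of the two graphs and for every $\gamma>0$, there are couplings with $\limsup_n\p(d(\phi,\phi')\le\gamma n)>0$.
\end{defn}

\begin{defn}
A \emph{sequential} algorithm sees all of $A$ and commits irrevocably to the pairs $(j,\phi(j))$ one at a time, in an order of its own choosing. After each commitment it is shown the row of $B$ at $\phi(j)$. It may also query $o(n^2)$ further entries of $B$, adaptively.
\end{defn}

Neither definition restricts running time.

\section{Information recovery without matchability}

We begin by recording that, throughout the range we study, the shuffle leaves no detectable trace of the correlation. The following is the blockmodel version of a theorem of Wu, Xu and Yu \cite{WXY23}, and its proof in Section \ref{A:null} uses their conditional second moment method.

\begin{proposition}\label{prop:null}
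If $n\rho^2\le(4-\epsilon)\log n$ for a fixed $\epsilon>0$, then the total variation distance between $\q_\rho$ and $\p_0$ tends to $0$.
\end{proposition}

In this range we may therefore pass freely between shuffled and independent inputs, at a cost of $o(1)$ in every probability.

\subsection{Unshuffling in polynomial time}

The \emph{degeneracy} of a profile on $S$ is
\[
D_S(R)=\max_{\emptyset\ne U\subset S}\ \min_{j\in U}\ \sum_{l\in U\setminus\{j\}}\rho_{jl}^2 .
\]
For the constant profile it equals $(m-1)\rho^2$. The next two results are proved in Sections \ref{A:alg} and \ref{A:info}.

\begin{theorem}\label{thm:alg}
Fix $\epsilon\in(0,1]$ and let $\delta=\epsilon^3/128$. Suppose that $D_S(R)\le(2-\epsilon)\log n$ and that $S$ omits at least $n^{1-\delta}$ vertices of each block. There is a polynomial-time algorithm, both sequential and weakly stable, such that for $(A,B)\sim\p_0$ the law of $(A,B^\phi)$ is within $n^{-\omega(1)}$ of $\p_R^S$ in total variation.
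\end{theorem}

\begin{corollary}\label{cor:info}
Let $n\rho^2\le(2-\epsilon)\log n$, let $(A,B)\sim\q_\rho$, and let $S$ omit $\lceil n^{1-\delta}\rceil$ vertices of each block. The algorithm of Theorem \ref{thm:alg} unshuffles in law. If in addition $n\rho\to\infty$, then
\[
I(A;B)=o\big(I(G_1;G_2)\big)\qquad\text{and}\qquad I(A;B^\phi)\ge(1-o(1))\,I(G_1;G_2).
\]
\end{corollary}

Thus the shuffle removes almost all of the mutual information, which confirms \cite[Conjecture 13]{L} when $n\rho\to\infty$, and an efficient relabeling puts almost all of it back. The second bound persists if $\phi$ is extended arbitrarily to a permutation of $V$.

\subsubsection{The algorithm}\label{S:alg}

Number the vertices of $S$ as $1,\dots,m$ so that $\sum_{l<j}\rho_{jl}^2\le D_S(R)$ for every $j$. Such a numbering is found by repeatedly deleting a vertex of least weighted degree. For a $0/1$ vector $y$, standardized as a row belonging to the block of $j$, put
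\[
w_j(y)=\prod_{l<j}(1+\rho_{jl}\bar A_{jl}\bar y_l).
\]
Under $\p_R$ and given $A$, this is the density of the \emph{backward row} $(C_{jl})_{l<j}$ with respect to its SBM law. Its typical value is at most $n^{1-\epsilon/2+o(1)}$, which suggests that a pool of $n^{1-\delta}$ unused vertices contains a suitable image for $j$.

Two obstacles separate this observation from a total variation bound. First, every choice biases the remaining pool. We keep exact track of the bias by the soft local time method of Popov and Teixeira \cite{PT}; see also \cite{LE}. Second, for small $\epsilon$ a typical correlated pair has many rows with $w_j>n$, and the pool cannot supply enough of them. Our remedy is to decide in advance, at random, which vertices will be exceptional, and to place these first. Their unusual rows are then supplied one entry at a time by the later vertices, at negligible cost to each.

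Let $M=n^{1-\epsilon/4}$. Define $\tilde w_j$ by rounding the logarithm of each factor of $w_j$ up to a multiple of $1/n$, so that $w_j\le\tilde w_j\le ew_j$. Write $C_j$ for row $j$ of $C$. Given $(A,C)\sim\p_R^S$, declare each $j$ \emph{heavy}, independently, with probability
\[
q_j=\frac{\tilde w_j(C_j)}{M+\tilde w_j(C_j)},
\]
and \emph{light} otherwise. Let $H$ be the set of heavy vertices. We call the law of $(A,C,H)$ the \emph{target law}.

Let $\prec$ be the order that lists $H$ increasingly and then $S\setminus H$ increasingly. Let $Q_j$ be the SBM law of $(C_{jl})_{l\prec j}$. Let $f_j$ be the density with respect to $Q_j$ of this vector under the target law, conditionally on $A$, $H$ and $C[\{l:l\prec j\}]$. Note that $f_j>0$. The algorithm is as follows.

\begin{enumerate}
\item Draw $H$ from its target law given $A$.
\item Give the vertices $u$ of each block $V_k$ \emph{heights} $t_u$, equal to the first $n_k$ arrival times of an independent Poisson process of rate $1$.
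\item Process $j\in S$ in the order $\prec$, forming $f_j$ with $B^\phi$ in place of $C$ on the earlier vertices. For each unused $u\in V_{b(j)}$, let $y_u=(B_{u\phi(l)})_{l\prec j}$. Let $\phi(j)$ be the $u$ that minimizes $t_u/f_j(y_u)$, and let $\xi_j$ be the minimum. Replace each of these heights $t_u$ by $t_u-\xi_jf_j(y_u)$.
\end{enumerate}

\begin{remark}\label{rem:uniform}
Corollary \ref{cor:info} also holds when $\bs$ is uniform on all permutations. We may assume that $\Lambda$ has distinct rows, by merging blocks. The block partition of a dense SBM can then be found in polynomial time with probability $1-o(1)$ \cite{McS}. Sizes and edge densities identify the parts up to a symmetry of $(\Lambda,(n_k))$. Choose one such identification uniformly, and map each part uniformly onto the corresponding $V_k$. For independent graphs the result is within $o(1)$ of $\p_0$ in total variation. By Proposition \ref{prop:null} the same holds for correlated graphs, since a uniform shuffle is a further randomization of a block-preserving one.
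\end{remark}

\subsection{The chaotic regime}

Past $2\log n$, the behavior of every successful algorithm changes. The following theorem is proved in Section \ref{A:chaos}.

\begin{theorem}\label{thm:chaos}
Let $n\rho^2/\log n\to c\in(2,4)$ and put $\gamma_c=(\sqrt c-\sqrt2)/8$. If an algorithm unshuffles in law, then for perturbations of either graph and under every coupling,
\[
\p\big(d(\phi,\phi')\le\gamma_cn\big)\to0 .
\]
In particular, no weakly stable algorithm unshuffles in law.
\end{theorem}

Together with Corollary \ref{cor:info}, this shows that $2$ is the exact constant for weakly stable algorithms. The class contains two standard families.

\emph{Online algorithms} in the sense of \cite{DGH} see all of $B$ and must assign each vertex of $A$ as it arrives. With probability $\gamma-o(1)$ the perturbed vertex of $A$ is among the last $\gamma n$ to arrive, and then the two runs can be coupled to agree on all earlier vertices.

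\emph{Low-degree algorithms.} Suppose that under $\p_0$ the $0/1$ matrix $X$ of $\phi$ satisfies $\e\|X-F\|_F^2=o(n)$, where the entries of $F$ are polynomials in $A$ of degree $k=o(n)$. The coefficients may depend arbitrarily on $B$ and on a random seed. Each of the orthonormal monomials in $\bar A$ of degree at most $k$ involves at most $2k$ vertices. Perturbing $A$ with the seed fixed therefore gives $\e\|F-F'\|_F^2\le(4k/n)\,\e\|F\|_F^2=o(n)$, and so $\e\, d(\phi,\phi')=o(n)$.

\begin{remark}
The proof of Theorem \ref{thm:chaos} follows the strategy of Huang and Sellke \cite{HS} for spin glasses, which combines a conditional obstruction in the landscape with a positivity inequality for a reversible chain of instances. Related results for the perceptron are in \cite{EG,GHLS,LS}. What is specific to the present problem is Lemma \ref{lem:iso}, which provides the obstruction at precisely the constant where Theorem \ref{thm:alg} stops.
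\end{remark}

\subsection{The sequential threshold for general profiles}

For sequential algorithms, the degeneracy condition is sharp for every profile. Lower bounds that tolerate a budget of additional queries appear, for independent sets, in \cite{GKW}. The proof of the following is in Section \ref{A:seq}.

\begin{theorem}\label{thm:seq}
Suppose that $D_S(R)\ge(2+\epsilon)\log n$ for a fixed $\epsilon>0$, and let $(A,B)\sim\p_0$. For every sequential algorithm, the total variation distance between the law of $(A,B^\phi)$ and $\p_R^S$ tends to $1$.
\end{theorem}

For example, if $n\rho^2=c\log n$ with $2<c<4$, the largest fraction of the vertices on which a sequential algorithm can restore the original law is $2/c+o(1)$.

\begin{remark}
These lower bounds do not come from any difficulty in making the matching objective large. The profile with $\rho_{jl}\ge0$ and $\rho_{jl}^2=\min\{\Gamma^2/n,(2-\epsilon)/j\}\log n$ for $l<j$ satisfies the hypothesis of Theorem \ref{thm:alg}. As $\Gamma\to\infty$ and $\epsilon\to0$, its average correlation approaches $r\int_0^12x\sqrt{2/x}\,dx=r\sqrt{32/9}$, which is the constant of \cite{DGH}. For $2<c<32/9$, our algorithm can therefore exceed the edge correlation of the true alignment, although no weakly stable or sequential algorithm can reproduce its law.
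\end{remark}

\section{Consequences for subsequent inference}

Let $n\rho^2\le(2-\epsilon)\log n$. Any test, embedding or clustering computed from $(A,B^\phi)$ has, up to $o(1)$ in total variation, the distribution it would have had on $(G_1,G_2[S])$. In this sense nothing is lost on $S$.

This conclusion needs care. The algorithm is given $\rho$, $\Lambda$ and $b$, and its output has the same law when the input graphs are independent. Hence any diagnostic that uses only the aligned pair, and tries to tell a genuine alignment from one manufactured out of unrelated graphs, has error probabilities summing to $1-o(1)$. This includes any estimate of the mutual information after matching, which \cite{L} suggests as a way to judge whether matching was appropriate. It also includes the alignment strength studied in \cite{Phantom}.

\section{Discussion and future work}

The information recovery theorem of \cite{L} has a counterpart below the matchability threshold that is efficient and that restores the whole distribution on $n-o(n)$ vertices. For weakly stable and for sequential algorithms, it extends to $n\rho^2=2\log n$ and fails between that point and $4\log n$.

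Two questions remain open. First, our algorithm leaves $O(n^{1-\delta})$ vertices unaligned, and these absorb the bias created by its choices. We do not know whether one can take $S=V$, which would amount to sampling the posterior of $\bs$ in total variation. Second, Theorems \ref{thm:chaos} and \ref{thm:seq} concern classes of algorithms and do not exclude all polynomial-time algorithms. We conjecture that none unshuffles in law for $2<c<4$.

\appendix
\section{Proofs and supporting results}

We use the Hoeffding--Azuma and bounded differences inequalities, together with Freedman's inequality \cite{Fr}: a martingale started at $0$, with increments bounded by $\Delta$ and predictable quadratic variation at most $v$, exceeds $x>0$ with probability at most
\begin{equation}\label{eq:fr}
\exp\Big(-\frac{x^2}{2v+2\Delta x}\Big).
\end{equation}

\subsection{Proof of Proposition \ref{prop:null}}\label{A:null}

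For $\pi\in\Pi^*$ and $U\subset V$, let $L_{\pi,U}=\prod_{e\subset U}(1+\rho\bar A_e\bar B_{\pi e})$ and $L_\pi=L_{\pi,V}$. The density $L=d\q_\rho/d\p_0$ is the average of the $L_\pi$. Let $\mathcal T_\pi$ be the event that
\[
\log L_{\pi,U}\le\rho^2|U|^2/4+(\epsilon/16)|U|\log n\quad\text{for all }U\subset V.
\]
Under $L_\pi\,d\p_0$, the left side is a sum of $\binom{|U|}2$ independent terms of size $O(\rho)$ and mean $\rho^2/2+O(\rho^3)$. By Hoeffding's inequality, each $U$ violates the bound with probability $e^{-\Omega(n\log n)}$. The average $\tilde L\le L$ of the variables $L_\pi\mathbf 1_{\mathcal T_\pi}$ therefore has mean $1-o(1)$ under $\p_0$. It suffices to prove $\e_0\tilde L^2\le1+o(1)$.

Fix $\pi,\pi'$, and let $\zeta=\pi^{-1}\pi'$ have fixed point set $U$, of size $k_1$, and $k_2$ cycles of length two. Under $\p_0$, the product $L_\pi L_{\pi'}$ splits into independent factors indexed by the orbits of $\zeta$ on pairs. Averaging over $A_e$ gives $1+\rho^2\bar B_{\pi e}\bar B_{\pi'e}$, so the factor of an orbit of length $\ell$ has mean $1+\rho^{2\ell}$.

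Among the pairs not contained in $U$, there are $k_2$ orbits of length one and at most $n(k_2+1)$ of length two. These pairs contribute at most
\[
\exp\big(\rho^2k_2+\rho^4n(k_2+1)+\rho^6n^2\big)=e^{o(1)(1+k_2)}.
\]
The pairs inside $U$ give $L_{\pi,U}^2$. If $k_1\le\sqrt n$, its mean is at most $e^{\rho^2k_1^2/2}=e^{o(1)k_1}$. If $k_1>\sqrt n$, we bound one copy of $L_{\pi,U}$ using $\mathcal T_\pi$, and the other has mean $1$. Since $k_1\log n/n\le\log k_1$ and $\log n\le2\log k_1$, the contribution is at most $k_1^{(1-\epsilon/8)k_1}$.

For uniform $\zeta\in\Pi^*$, the factorial moments of $k_1$ and $k_2$ are at most those of a Poisson variable with mean $K$. Hence $\p(k_1\ge j)\le K^j/j!$ and $\e e^{xk_i}\le\exp(K(e^x-1))$ for $x\ge0$. By the Cauchy--Schwarz inequality, the terms with $k_1\le\sqrt n$ contribute at most $1+o(1)$ to $\e_0\tilde L^2$. By H\"older's inequality, with an exponent $s>1$ such that $s(1-\epsilon/8)<1$, the remaining terms contribute $o(1)$. \qed

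\subsection{Proof of Theorem \ref{thm:alg}}\label{A:alg}

We compare the algorithm with an \emph{ideal run}, in which each block has infinitely many additional fictitious vertices. These receive the remaining arrival times of the block's Poisson process, and independent SBM edges. If the ideal run never selects a fictitious vertex, the two runs coincide. We show that the ideal run is exact (Lemma \ref{lem:exact}), and then that it selects only vertices of small height (Lemmas \ref{lem:dens} and \ref{lem:height}).

\begin{lemma}\label{lem:exact}
In the ideal run, $(A,B^\phi,H)$ has the target law, and the $\xi_j$ are independent standard exponential variables, independent of this triple.
\end{lemma}

\begin{proof}
Let the history before step $j$ consist of $A$, $H$, the earlier $\xi_l$, and $B^\phi$ on the earlier vertices. It does not record the names of the selected vertices. We claim that, given the history, the following holds. In each block, the points (edges to the selected vertices, current height) of the unused vertices form a Poisson process, whose intensity is the product of the SBM row law and Lebesgue measure on $(0,\infty)$. These processes are independent of each other and of the edges among unused vertices, which have the SBM law.

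This is true initially. At step $j$, apply the map $(y,t)\mapsto(y,t/f_j(y))$ in block $b(j)$. Since $\int f_j\,dQ_j=1$, the image is a Poisson process of rate $1$ with independent marks of law $f_jQ_j$. Its first arrival time $\xi_j$ is standard exponential. The first mark, which is the row of $\phi(j)$, has law $f_jQ_j$ and is independent of $\xi_j$. The later points, shifted by $-\xi_j$, form an independent copy of the process. Mapping them back gives the points $(y,t-\xi_jf_j(y))$, which is the update in step 3. Finally, revealing the edges at $\phi(j)$ attaches an independent mark to every unused vertex. This proves the claim at the next step, and the lemma follows from the definition of $f_j$.
\end{proof}

Write $C=B^\phi$ for the ideal output. The height of $\phi(v)$ falls to zero at step $v$, so its original height was
\begin{equation}\label{eq:h}
h_v=\sum_{j\preceq v,\ b(j)=b(v)}\xi_jf_j(C_v).
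\end{equation}
Here and below, a function of a row reads only the coordinates on which it is defined. By Lemma \ref{lem:exact}, we may estimate \eqref{eq:h} under the target law.

\begin{lemma}\label{lem:dens}
The following event is overwhelming. We have $|H|=O(n^{1-4\delta})$, and for all $j\preceq v$ in the same block,
\[
f_j(C_v)\le(1+n^{-3\delta/2})\times\begin{cases}1,&j\in H,\\ \min\{w_j(C_v),M\},&j\notin H.\end{cases}
\]
\end{lemma}

\begin{proof}
By Hoeffding's inequality, it is overwhelming that $\sum_{l<j}\rho_{jl}^2\bar A_{jl}^2\le(2-\epsilon)\log n+1$ for all $j$. Fix such an $A$, and let $s=\epsilon/4$. A Taylor expansion gives
\[
\e[w_j(C_j)^s\mid A]=\prod_{l<j}\Big(1+\frac{s(1+s)}2\rho_{jl}^2\bar A_{jl}^2+O(r^3)\Big)=O\big(n^{s(1+s)(1-\epsilon/2)}\big).
\]
Put $z_j=\p(j\notin H\mid A)$. Since $q_j\le(ew_j(C_j)/M)^s$, we obtain
\begin{equation}\label{eq:z}
1-z_j=O(n^{-s\epsilon^2/8})=O(n^{-4\delta}).
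\end{equation}
Given $A$, the pairs consisting of the backward row of $j$ and the indicator of $j\in H$ are independent over $j$. The bound on $|H|$ follows from Hoeffding's inequality.

Now condition on $(A,H)$. The backward rows remain independent. Row $j$ has density $w_jq_j/(1-z_j)$ if $j$ is heavy and $w_j(1-q_j)/z_j$ if it is light. Both $\log q_j$ and $\log(1-q_j)$ are $1$-Lipschitz functions of $\log\tilde w_j$, so flipping one entry changes either density by a factor $1+O(r)$. Consequently
\begin{equation}\label{eq:bias}
\e[\bar C_e\mid A,H,\text{ any set of other entries of }C]=O(r),
\end{equation}
uniformly in the conditioning.

A Bernoulli law under which $\bar y$ has mean $g$ has density $1+g\bar y$ with respect to the SBM law. We can therefore write
\begin{equation}\label{eq:f}
f_j(y)=\chi_j(y)\prod_{l\in H_j}(1+g_{jl}\bar y_l),\qquad g_{jl}=O(r),
\end{equation}
as follows. If $j$ is heavy, take $\chi_j=1$ and $H_j=\{l\in H:l<j\}$, and apply the chain rule. If $j$ is light, step $j$ generates the whole backward row of $j$, together with one entry from the backward row of each vertex in $H_j=\{l\in H:l>j\}$. In this case
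\[
\chi_j=\frac{Mw_j}{z_j(M+\tilde w_j)}\le\frac{\min\{w_j,M\}}{z_j}.
\]
In both cases, $g_{jl}$ is determined by $A$, $H$, $C[\{i:i\prec j\}]$, and the $y_{l'}$ with $l'\in H_j$ and $l'<l$.

Take $y=C_v$ with $v\succeq j$. Condition also on $C[\{i:i\prec j\}]$, and reveal the entries $C_{vl}$, $l\in H_j$, in increasing order. Each term $g_{jl}\bar C_{vl}$ is $O(r)$ and, by \eqref{eq:bias}, has conditional mean $O(r^2)$. By Azuma's inequality it is overwhelming that their sum is
\[
O\big(r^2|H|+r\sqrt{|H|}\log n\big)=O(n^{-2\delta}\log^{3/2}n).
\]
Insert this and \eqref{eq:z} into \eqref{eq:f}, use $1+x\le e^x$, and take a union bound over $j$ and $v$.
\end{proof}

\begin{lemma}\label{lem:height}
Let $m_k=|S\cap V_k|$. It is overwhelming that $h_v\le m_{b(v)}+O(n^{1-3\delta/2})$ for all $v\in S$.
\end{lemma}

\begin{proof}
It is overwhelming that every $\xi_j$ equals $\xi_j':=\min\{\xi_j,\log^2n\}$. By Lemma \ref{lem:dens} we may then assume that
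\[
h_v\le(1+n^{-3\delta/2})\Big[(|H|+M)\log^2n+\sum_{j<v,\ b(j)=b(v)}\xi_j'\min\{w_j(C_v),M\}\Big].
\]
The last sum does not involve $H$, and to estimate it we condition on the row $C_v$ alone. Its $j$th term is then a function of $\xi_j$ and $(A_{jl})_{l<j}$. These sets of pairs are disjoint for different $j$, and they avoid $v$. The terms are therefore independent, and $\e[w_j(C_v)\mid C_v]=1$. Each term lies in $[0,M\log^2n]$ and has mean at most $1$, so the total variance is at most $nM\log^2n$. By \eqref{eq:fr}, it is overwhelming that the sum is at most $m_{b(v)}+n^{1-\epsilon/10}$. Since $4\delta$ and $\epsilon/10$ both exceed $3\delta/2$, the lemma follows.
\end{proof}

It is overwhelming that every fictitious vertex of block $k$ has height at least $n_k-n^{2/3}\ge m_k+n^{1-\delta}-n^{2/3}$. By Lemma \ref{lem:height}, the ideal run selects a fictitious vertex with probability $n^{-\omega(1)}$. Together with Lemma \ref{lem:exact}, this proves the total variation bound.

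\emph{Running time.} Under $\p_R$ and given $A$, the variable $\log\tilde w_j(C_j)$ is a sum of at most $n$ independent bounded terms in $n^{-1}\mathbb Z$. Its distribution, with any set of entries fixed, is computable by convolution in polynomial time. Bayes' rule then gives each $z_j$ and $g_{jl}$, and hence $f_j(y)$.

\emph{Stability.} The algorithm is sequential by construction. Perturb $B$ at a random vertex $u$, keeping $H$ and the initial heights fixed. Let $E$ and $E'$ be the events that the original and the perturbed run, respectively, do not select $u$ before their last $\lfloor\gamma n\rfloor$ steps. Since $u$ is independent of the original run, $\p(E)\ge\gamma-o(1)$ for $\gamma\le1$. The two runs are independent and identically distributed given $u$, $A$, $H$, the heights, and the edges of $B$ away from $u$. Jensen's inequality gives $\p(E\cap E')\ge\gamma^2-o(1)$. Until one of the runs selects $u$, they make the same choices. Thus $d(\phi,\phi')\le\gamma n$ on $E\cap E'$. \qed

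\subsection{Proof of Corollary \ref{cor:info}}\label{A:info}

The first assertion follows from Theorem \ref{thm:alg} and Proposition \ref{prop:null}. Suppose now that $n\rho\to\infty$. Then $J:=I(G_1;G_2)\sim\rho^2n^2/4\to\infty$. In the notation of Section \ref{A:null}, $\log L_{\bs}$ has mean $J$ and variance $O(J)$. Convexity of $x\log x$ and the Cauchy--Schwarz inequality give
\[
I(A;B)=\e_0[L\log L]\le\log2+\e\big[\mathbf 1_{\{L>2\}}\log L_{\bs}\big]\le\log2+O(J)\sqrt{\q_\rho(L>2)}.
\]
This is $o(J)$ by Proposition \ref{prop:null}.

Next let $\ell(A,C)=\prod_{e\subset S}(1+\rho\bar A_e\bar C_e)$, and fix $\eta>0$. By Chebyshev's inequality, the event $\{\log\ell\ge(1-\eta)J\}$ has probability $1-o(1)$ under $\p_\rho^S$, and hence under the law of $(A,B^\phi)$. For every fixed $C$, the mean of $\ell(A,C)$ over an SBM graph $A$ is $1$. The event therefore has probability at most $e^{-(1-\eta)J}$ under the product of the laws of $A$ and $B^\phi$. The data processing inequality gives $I(A;B^\phi)\ge(1-o(1))(1-\eta)J-\log2$. \qed

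\subsection{Proof of Theorem \ref{thm:chaos}}\label{A:chaos}

Put $a=\sqrt c-\sqrt2$ and $N=n^{3/2}\sqrt{\log n}$, and define the score
\[
W(A,C)=\sum_{e\subset S}\bar A_e\bar C_e.
\]
Under $\p_\rho^S$, $W/N\to\sqrt c/2$ in probability. Fix $\tau\in(0,\gamma_c)$ and let $\kappa=a\tau/24$. We first show that once a small fraction of the vertices have been moved or redrawn, the lost score cannot be regained nearby. Write $\supp\pi$ for the set of points moved by a permutation $\pi$.

\begin{lemma}\label{lem:iso}
There is $\beta>0$ such that the following holds for every $T\subset S$. Let $(A,C)$ have correlation $0$ on the pairs meeting $T$ and $\rho$ on the other pairs. With probability at least $1-e^{-\beta n\log n}$, every block-preserving permutation $\pi$ of $S$ with
\begin{equation}\label{eq:window}
\tau n/2\le|T\cup\supp\pi|\le an/2
\end{equation}
satisfies $W(A,C^\pi)\le(\sqrt c/2-4\kappa)N$.
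\end{lemma}

\begin{proof}
Let $Y=T\cup\supp\pi$ and $|Y|=yn$. Write $W(A,C^\pi)=W_0+W_1$, where $W_0$ sums over the pairs avoiding $Y$ and $W_1$ over those meeting $Y$.

The sum $W_0$ depends on $\pi$ only through $Y$, and its mean is at most $\rho(1-y)^2n^2/2$. By Hoeffding's inequality and a union bound over the $2^n$ sets $Y$, with probability $1-e^{-\Omega(n\log n)}$ we have, for all $\pi$,
\[
W_0\le\big(\tfrac{\sqrt c}2(1-y)^2+\kappa\big)N.
\]

For $W_1$, fix $\pi$ and condition on $C$. The $\bar A_e$ are then independent with variance $1+O(\rho)$. Their mean is $0$ if $e$ meets $T$, and $\rho\bar C_e$ otherwise. Thus $W_1$ has conditional mean $\rho\Sigma_1$ and conditional variance $(1+O(\rho))\Sigma_2$, where
\[
\Sigma_1=\sum_{e\cap Y\ne\emptyset,\ e\cap T=\emptyset}\bar C_e\bar C_{\pi e},\qquad\Sigma_2=\sum_{e\cap Y\neq\emptyset}\bar C_{\pi e}^2.
\]
Every pair in $\Sigma_1$ meets $\supp\pi$, so it is fixed by $\pi$ only if it is a $2$-cycle of $\pi$. Hence $\e\Sigma_1\le n$, while $\e\Sigma_2\le yn^2$. Each entry of $C$ occurs in at most two terms of either sum. By the bounded differences inequality, both sums are within $n^{7/4}$ of their means, except with probability $e^{-\Omega(n^{3/2})}$.

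Outside that event, $W_1$ has conditional mean $o(N)$ and conditional variance at most $(1+o(1))yn^2$. By \eqref{eq:fr},
\[
\p\big(W_1>(\sqrt2y+\kappa)N\mid C\big)\le\exp\Big(-(1-o(1))\frac{(\sqrt2y+\kappa)^2}{2y}\,n\log n\Big)\le n^{-(y+\kappa)n}.
\]
For each of the at most $n$ values of $y$ there are at most $2^nn^{yn}$ permutations. So with probability $1-e^{-\Omega(n\log n)}$, all $\pi$ satisfying \eqref{eq:window} have
\[
\frac{W(A,C^\pi)}N\le\frac{\sqrt c}2-ay+\frac{\sqrt c}2y^2+2\kappa\le\frac{\sqrt c}2-\frac{ay}2+2\kappa\le\frac{\sqrt c}2-4\kappa.
\]
The last two steps use $c<4$ and $\tau/2\le y\le a/2$.
\end{proof}

\emph{A property of typical aligned pairs.} Consider the following process on pairs $(A^t,C^t)$ of graphs on $S$, for $0\le t\le2n$. At each step, with probability $m/n$, a uniformly random vertex of $S$ has its edges redrawn in the graph that is subject to perturbation. Otherwise nothing happens. Let $T_t$ be the set of vertices redrawn by time $t$. Let $\mathcal B$ be the event that, for some $t$, the conclusion of Lemma \ref{lem:iso} fails for $(A^t,C^t)$ with $T=T_t$.

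If the process starts from $\p_\rho^S$, then given $T_t$ the pair $(A^t,C^t)$ has the law in the lemma. Hence $\p(\mathcal B)\le(2n+1)e^{-\beta n\log n}$. Call a pair $(A,C)$ \emph{good} if
\[
W(A,C)\ge(\sqrt c/2-\kappa)N\quad\text{and}\quad\p(\mathcal B\mid\text{start at }(A,C))\le e^{-\frac\beta2n\log n}.
\]
By Markov's inequality, a pair drawn from $\p_\rho^S$ is good with probability $1-o(1)$.

\emph{A chain of inputs and outputs.} By Proposition \ref{prop:null} we may take the input law to be $\p_0$. The perturbed input then has law $\p_0$ as well, so both aligned outputs are good with probability $1-o(1)$. Call the perturbation \emph{successful} if both are good and $d(\phi,\phi')\le\gamma_cn$, and let $p$ be the probability of success. Since $\tau$ is arbitrary, it suffices to prove $\limsup p\le\sqrt2\,\tau$.

Given the chosen vertex, the two inputs are exchangeable. We may therefore average the coupling with its mirror image, which makes it symmetric and leaves $p$ unchanged. Iterating it defines a stationary reversible Markov chain $(A^t,B^t,\phi^t)$. The marginal law of $\phi$ under a coupling depends only on the unperturbed input. So, given the past of the chain, the next input is an ordinary perturbation of the current one. In particular, given the initial state, $(A^t[S],(B^t)^{\phi^0})$ evolves as the process above.

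Let $\mathcal K$ be the transition operator of the chain, restricted to successful steps. It is self-adjoint with respect to the stationary law. The spectral theorem and Jensen's inequality give
\begin{equation}\label{eq:lower}
\p(\text{the first $2n$ steps are successful})=\langle1,\mathcal K^{2n}1\rangle\ge\langle1,\mathcal K1\rangle^{2n}=p^{2n}.
\end{equation}

\emph{The obstruction.} Consider three events.
\begin{itemize}
\item[i.] The initial aligned pair is good and $\mathcal B$ occurs. This has probability at most $e^{-\frac\beta2n\log n}$.
\item[ii.] $|T_{2n}|<\tau n$. A union bound over the possible sets shows that this has probability at most $2^n(\tau+(n-m)/n)^{2n}$.
\item[iii.] For some $t\le2n$, some alignment $\psi$ and some $Z\subset S$ with $|Z|\le n-m$, the pairs meeting $Z$ contribute more than $\kappa N$ in absolute value to $W(A^t,(B^t)^\psi)$. Each such sum has $o(n^2)$ independent bounded terms of mean zero. Hoeffding's inequality and a union bound over $(2n+1)n^n2^n$ choices give probability $e^{-\omega(n\log n)}$.
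\end{itemize}

Suppose that all $2n$ steps are successful and that neither ii nor iii occurs. Let
\[
Y_t=T_t\cup\{i:\phi^t(i)\ne\phi^0(i)\}.
\]
Then $|Y_0|=0$, $|Y_{2n}|\ge\tau n$, and $|Y_t|$ grows by at most $\gamma_cn+1$ in a step. Hence some $t$ has $\tau n\le|Y_t|\le an/4+1$.

At most $n-m=o(n)$ vertices are sent outside $\phi^0(S)$ by $\phi^t$. Redirect them, within their blocks, to the points of $\phi^0(S)$ that $\phi^t$ does not use. The resulting alignment is $\phi^0\circ\pi$, where $\pi$ is a block-preserving permutation of $S$ that satisfies \eqref{eq:window} with $T=T_t$. The aligned pair at time $t$ is good and iii fails, so
\[
W\big(A^t,(B^t)^{\phi^0\circ\pi}\big)\ge(\sqrt c/2-3\kappa)N.
\]
Thus event i occurs. Comparing with \eqref{eq:lower}, we obtain
\[
p^{2n}\le2^n(\tau+o(1))^{2n}+e^{-\Omega(n\log n)},
\]
and so $\limsup p\le\sqrt2\,\tau$. \qed

\subsection{Proof of Theorem \ref{thm:seq}}\label{A:seq}

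Choose $U\subset S$ with $\sum_{l\in U\setminus\{j\}}\rho_{jl}^2\ge(2+\epsilon)\log n$ for every $j\in U$. Let $t=\lfloor\epsilon n/(2\Gamma^2)\rfloor$, which is smaller than $|U|$. For $T\subset U$ of size $t$, define
\[
J_T=\sum_{j\in T,\ l\in U\setminus T}\rho_{jl}^2,\qquad Z_T(A,C)=\sum_{j\in T,\ l\in U\setminus T}\rho_{jl}\bar A_{jl}\bar C_{jl}.
\]
The choice of $t$ gives $J_T\ge(2+\epsilon/2)\,t\log n$. Under $\p_R$, Hoeffding's inequality and a union bound show that, with probability $1-o(1)$,
\begin{equation}\label{eq:cuts}
Z_T(A,C)=(1+o(1))J_T\quad\text{for all }T.
\end{equation}
We show that the output of a sequential algorithm violates \eqref{eq:cuts}.

In the same way, with probability $1-o(1)$, $\sum_{j\in T,\,l\in U\setminus T}\rho_{jl}^2\bar A_{jl}^2=(1+o(1))J_T$ for all $T$. Fix such an $A$ and the algorithm's random seed, and expose the entries of $B$ one at a time as the algorithm sees them. Choose $\eta\in(0,1)$ with $(1-\eta)^2(1+\epsilon/4)>1+\eta$.

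For each $T$ and each alignment $\psi$ on $T$, define a running sum $X_{T,\psi}$. Whenever the algorithm commits to a pair $(l,u)$ with $l\in U\setminus T$ and $u\notin\psi(T)$, add $\rho_{jl}\bar A_{jl}\bar B_{\psi(j)u}$ for each $j\in T$ such that this entry of $B$ had not yet been seen. This is a martingale with increments $O(r)$ and predictable quadratic variation at most $(1+o(1))J_T$. By \eqref{eq:fr},
\[
\p\big(X_{T,\psi}>(1-\eta)J_T\big)\le\exp\big(-(1-o(1))(1-\eta)^2J_T/2\big)\le n^{-(1+\eta)t}.
\]
There are at most $2^nn^t$ pairs $(T,\psi)$, and $t=\Theta(n)$. So with probability $1-o(1)$ none of these events occurs.

For each $T$ and each alignment $\psi$ on $S$, let $X'_{T,\psi}$ be the sum of those terms of $Z_T(A,B^\psi)$ whose entry of $B$ is first seen through an additional query. This is a martingale with $o(n^2)$ increments of size $O(r)$. By Azuma's inequality it exceeds $\eta J_T/2$ with probability $e^{-\omega(n\log n)}$. This permits a union bound over the at most $2^nn^n$ choices of $(T,\psi)$.

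Finally, let $T$ consist of the last $t$ vertices of $U$ to be committed. For $j\in T$ and $l\in U\setminus T$, the entry $B_{\phi(j)\phi(l)}$ is first seen either through an additional query or when $l$ is committed. Hence, with probability $1-o(1)$,
\[
Z_T(A,B^\phi)=X_{T,\phi|_T}+X'_{T,\phi}\le(1-\eta/2)J_T.
\]
By \eqref{eq:cuts}, the event that some $T$ satisfies this inequality has probability $o(1)$ under $\p_R^S$. \qed

\begin{thebibliography}{99}
\bibitem{DGH} H. Du, S. Gong and R. Huang. The algorithmic phase transition of random graph alignment problem. arXiv:2307.06590.
\bibitem{EG} A. El Alaoui and D. Gamarnik. Hardness of sampling solutions from the symmetric binary perceptron. \emph{Random Structures \& Algorithms} 66 (2025).
\bibitem{Phantom} D. E. Fishkind, F. Parker, H. Sawczuk, L. Meng, E. Bridgeford, A. Athreya, C. E. Priebe and V. Lyzinski. The phantom alignment strength conjecture: practical use of graph matching alignment strength to indicate a meaningful graph match. arXiv:2103.00624.
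\bibitem{Fr} D. A. Freedman. On tail probabilities for martingales. \emph{Ann. Probab.} 3 (1975).
\bibitem{GKW} D. Gamarnik, E. C. K{\i}z{\i}lda\u{g} and L. Warnke. Optimal hardness of online algorithms for large independent sets. Preprint, 2025.
\bibitem{Gan} L. Ganassali. Sharp threshold for alignment of graph databases with Gaussian weights. \emph{Proc. Mathematical and Scientific Machine Learning}, 2022.
\bibitem{GHLS} S. Gong, B. Huang, S. Li and M. Sellke. Stable algorithms cannot reliably find isolated perceptron solutions. arXiv:2604.00328.
\bibitem{HS} B. Huang and M. Sellke. Strong low degree hardness for stable local optima in spin glasses. arXiv:2501.06427.
\bibitem{LE} C. T. Li and A. El Gamal. Strong functional representation lemma and applications to coding theorems. \emph{IEEE Trans. Inform. Theory} 64 (2018).
\bibitem{LS} S. Li and G. Schoenbach. Online algorithms cannot find isolated perceptron solutions. arXiv:2611.03397.
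\bibitem{L} V. Lyzinski. Information recovery in shuffled graphs via graph matching. \emph{IEEE Trans. Inform. Theory} 64 (2018). arXiv:1605.02315.
\bibitem{McS} F. McSherry. Spectral partitioning of random graphs. \emph{Proc. FOCS}, 2001.
\bibitem{PT} S. Popov and A. Teixeira. Soft local times and decoupling of random interlacements. \emph{J. Eur. Math. Soc.} 17 (2015).
\bibitem{WXY22} Y. Wu, J. Xu and S. H. Yu. Settling the sharp reconstruction thresholds of random graph matching. \emph{IEEE Trans. Inform. Theory} 68 (2022).
\bibitem{WXY23} Y. Wu, J. Xu and S. H. Yu. Testing correlation of unlabeled random graphs. \emph{Ann. Appl. Probab.} 33 (2023).
\end{thebibliography}
\end{document}
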